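# The Exact Logarithmic Risk of Convex Regression and Piecewise Linear Trend Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex regression and trend filtering are known to estimate piecewise linear signals at the parametric rate, up to a logarithmic factor. We determine the leading term of this risk for equally spaced design points and Gaussian errors. Let $F(x)={}_2F_1(-\tfrac13,\tfrac13;1;x)$ and $\kappa=-3F'(-1)/F(-1)=0.2205\ldots$. We prove that the statistical dimension of the cone of convex sequences in $\mathbb R^n$ is $(2\kappa+o(1))\log n$. This is the asymptotic counterpart of the harmonic number formula of isotonic regression. We then consider constrained second order trend filtering, tuned at the true variation. Over signals with $k\ge1$ knots that satisfy a minimum length condition, its worst-case risk is $(2\kappa+o(1))\sigma^2(k/n)\log(n/k)$ as $n/k\to\infty$. For a fixed continuous piecewise linear function with $q\ge1$ kinks, its risk is $(2\kappa/3+o(1))\sigma^2q(\log n)/n$. The proofs describe the knots of a convex fit to white noise through a Markov chain whose drift can be computed in closed form.

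**Keywords:** chi-bar-square distribution, convex regression, integrated Brownian motion, statistical dimension, tangent cone, trend filtering.

## 1. Introduction

Suppose that a function $f^*$ on $[0,1]$ is observed with noise at equally spaced points:
$$Y=\theta^*+\sigma Z,\qquad \theta^*_i=f^*(i/n),\qquad Z\sim N_n(0,I_n).$$
The risk of an estimator is $R(\hat\theta,\theta^*)=n^{-1}\mathbb E\|\hat\theta-\theta^*\|^2$. Write $\Delta_j\theta=\theta_{j-1}-2\theta_j+\theta_{j+1}$. We call $j$ a *knot* of $\theta$ if $\Delta_j\theta\ne0$, and denote the number of knots by $k(\theta)$.

We study two estimators that choose their own knots. The convex least squares estimator $\hat\theta_{\rm cvx}$ is the projection of $Y$ onto
$$\mathcal K_n=\{\theta:\Delta_j\theta\ge0\text{ for all }j\}.$$
The constrained trend filtering estimator $\hat\theta_V$ of order two [9, 11, 19] is the projection of $Y$ onto
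$$K(V)=\Big\{\theta:n\sum_j|\Delta_j\theta|\le V\Big\}.$$
Its ideal tuning parameter is $V^*=n\sum_j|\Delta_j\theta^*|$.

An oracle who knows the $k$ knots of $\theta^*$ has risk $\sigma^2(k+2)/n$. Guntuboyina, Lieu, Chatterjee and Sen [9] asked how trend filtering compares with such an oracle. Under a minimum length condition they proved
$$R(\hat\theta_{V^*},\theta^*)\le C\sigma^2\,\frac{k+1}{n}\log\frac{en}{k+1}.\tag{1}$$
Their proof traces the logarithm to shape-constrained regression: next to a knot, the estimation error is nearly convex or nearly concave.

For piecewise constant fits, the corresponding shape-constrained problem is solved. Isotonic regression of pure noise has $1+\frac12+\dots+\frac1n$ pieces on average; see [1]. That formula rests on the exchangeability of the errors and on a representation of the fit by block averages. Convex regression has no such representation, because neighboring linear pieces interact. To our knowledge, the asymptotic value of its expected number of pieces has remained unknown.

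We show that the convex problem also has a closed-form answer. Define
$$F(x)={}_2F_1\big(-\tfrac13,\tfrac13;1;x\big),\qquad \kappa=-\frac{3F'(-1)}{F(-1)}=0.2205\ldots\tag{2}$$
A convex fit to noise places $\kappa$ knots per unit of logarithmic distance at each end of the interval, and so has about $2\kappa\log n$ knots in all (Theorem 2.1).

Trend filtering pays at the same rate on each side of each true knot (Theorem 2.3). When $n/k\to\infty$, this turns (1) into an asymptotic equality for the worst-case risk (Corollary 2.4). At a fixed piecewise linear function only one third of the logarithmic range of scales contributes (Theorem 2.5). All our trend filtering results concern order two and the tuning $V=V^*$.

Section 2 states the results and Section 3 outlines the proofs. Section 4 discusses limitations. Complete proofs follow in Appendices A–D.

## 2. Main Results

The statistical dimension of a closed convex cone $C$ is $\delta(C)=\mathbb E\|\Pi_CZ\|^2$, where $\Pi_C$ denotes projection. Constants may change from line to line.

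### 2.1. Results for Convex Regression

**Theorem 2.1.** *As $n\to\infty$,*
$$\delta(\mathcal K_n)=(2\kappa+o(1))\log n.$$
*If $\theta^*$ is linear, then $R(\hat\theta_{\rm cvx},\theta^*)=(2\kappa+o(1))\sigma^2(\log n)/n$. In that case both $\|\hat\theta_{\rm cvx}-\theta^*\|^2/(\sigma^2\log n)$ and $k(\hat\theta_{\rm cvx})/\log n$ converge in probability to $2\kappa$.*

**Corollary 2.2.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $n$ and all $\theta^*\in\mathbb R^n$,*
$$R(\hat\theta_{\rm cvx},\theta^*)\le\inf_{\theta\in\mathcal K_n}\left\{\frac{\|\theta-\theta^*\|^2}{n}+\frac{\sigma^2(k(\theta)+1)}{n}\Big((2\kappa+\varepsilon)\log\frac{n}{k(\theta)+1}+C_\varepsilon\Big)\right\}.$$
*The statement fails if $2\kappa$ is replaced by a smaller number.*

**Remark 2.1 (Comparison to existing results).** Bounds of order $(\log n)^{5/4}$ were obtained in [5, 10], and Bellec [2] proved $\delta(\mathcal K_n)\le8\log(en)$. Limit processes for convex least squares are characterized implicitly in [6, 8]. The distribution of $k(\hat\theta_{\rm cvx})$ under linearity gives the mixing weights of the likelihood ratio test of linearity against convexity [13], and these are usually found by simulation. Theorem 2.1 identifies where they concentrate.

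### 2.2. Results for Trend Filtering

Let $\theta$ have knots $j_1<\dots<j_k$, with $k\ge1$, and signs $s_i=\operatorname{sgn}\Delta_{j_i}\theta$. Put $j_0=0$, $j_{k+1}=n$, $s_0=s_{k+1}=0$ and $n_i=j_{i+1}-j_i$. The *minimum length condition* of [9] is
$$n_i\ge\frac{cn}{k+1}\quad\text{whenever }s_i\ne s_{i+1}.\tag{3}$$
Let $T(\theta)$ be the tangent cone of $K(V)$ at $\theta$, where $V=n\sum_j|\Delta_j\theta|$. Define
$$\Lambda(\theta)=\sum_{i=1}^k\log(n_{i-1}n_i).$$
By concavity of the logarithm, $\Lambda(\theta)\le2k\log(n/k)$.

**Theorem 2.3.** *Fix $c\in(0,1)$ and $\varepsilon>0$. If $n/k$ exceeds a constant depending only on $c$ and $\varepsilon$, then every $\theta$ with $k\ge1$ knots that satisfies (3) obeys*
$$\big|\delta(T(\theta))-\kappa\Lambda(\theta)\big|\le\varepsilon k\log(n/k).$$

The quantity $\delta(T(\theta^*))$ is both an upper bound for $nR(\hat\theta_{V^*},\theta^*)/\sigma^2$ and its limit as $\sigma\downarrow0$. This yields the sharp form of (1).

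**Corollary 2.4.** *Fix $c\in(0,1)$. Let $\Theta_{n,k}$ be the set of vectors with $k\ge1$ knots that satisfy (3). As $n/k\to\infty$,*
$$\sup_{\theta^*\in\Theta_{n,k}}R(\hat\theta_{V^*},\theta^*)=(2\kappa+o(1))\,\frac{\sigma^2k}{n}\log\frac nk.$$

The supremum is approached by signals of large amplitude. When the function is held fixed, the answer is different.

**Theorem 2.5.** *Fix $\sigma>0$ and a continuous piecewise linear function $f^*$ with $q\ge1$ changes of slope in $(0,1)$. As $n\to\infty$,*
$$R(\hat\theta_{V^*},\theta^*)=\Big(\frac{2\kappa}{3}+o(1)\Big)\frac{\sigma^2q\log n}{n}.$$

The changes of slope need not occur at design points.

**Remark 2.2 (Comparison to existing results).** The bound (1) is [9, Corollary 2.3]. The lower bound in [9, Lemma 2.4] concerns order one, a single jump and vanishing noise. Ortelli and van de Geer [16] give upper bounds for penalized trend filtering of orders up to four, with an additional logarithm. These results do not identify a leading constant.

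## 3. Proof Ideas

Near an endpoint or a true knot, both estimators fit the noise with nonnegative combinations of hinge functions $(t-x)_+$. The inner product of such a hinge with white noise is integrated Brownian motion $U(t)$. Hinges have positive inner products, and hinges of very different sizes are nearly orthogonal. Hence the statistical dimension is asymptotically additive over logarithmic scales. The main task is to find its rate.

The twice integrated residual of the fit has one sign and touches zero at the knots. At such a point its derivative also vanishes, and the path splits into independent parts. An argument of Bertoin [3], developed for the Burgers equation, lets us show that a stretch of length $\ell$ between two contacts has weight $(2\pi)^{-1/2}\ell^{-5/2}$. Related decompositions appear in Groeneboom's study of the concave majorant of Brownian motion [7] and in pinning models with Laplacian interaction [4].

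The remaining interaction between pieces is a Gram determinant, which is an entry of a product of positive $2\times2$ matrices. The weight of a fit therefore factorizes into a transfer kernel in its value and slope. We find an explicit positive eigenfunction of this kernel. The adjoint eigenfunction is obtained abstractly, but its moments satisfy recurrences that we can solve. Together they give a Markov chain whose mean change of logarithmic length per knot is $1/\kappa$.

Only a lower bound on the probability of a knot configuration is needed. It shows that about $\kappa L$ knots occur across $L$ logarithmic units with probability at least of order $1/L$. Gaussian concentration then forces the mean to be $\kappa L+o(L)$.

## 4. Discussion

### 4.1. The numerical value

Pfaff's transformation gives
$$\kappa=\frac{{}_2F_1(\frac23,\frac23;2;\frac12)}{6\,{}_2F_1(-\frac13,\frac23;1;\frac12)},$$
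where both series converge geometrically. Thus $2\kappa\approx0.441$ and $2\kappa/3\approx0.147$. The constant corresponding to $2\kappa$ in isotonic regression is $1$.

### 4.2. Scope of the results

We identify leading terms only. Since these grow logarithmically, lower order terms can matter at practical sample sizes. We do not treat penalized or data-dependent tuning.

The calculation is also specific to order two. At higher orders, the value and first derivative of the integrated residual no longer make up its whole Markov state, so the splitting used here is unavailable.

## Appendix A. Preliminaries

For a closed convex cone $C$,
$$\delta(C)=\mathbb E\sup_{\alpha\in C}\{2\langle Z,\alpha\rangle-\|\alpha\|^2\}.\tag{4}$$
We use the following facts.

**(F1)** By (4), $\delta$ is monotone and is additive over orthogonal sums. Moreover $\delta(C_1+C_2)\le\delta(C_1)+\delta(C_2)$ if all inner products between $C_1$ and $C_2$ are nonnegative. If $C'\subset C$, the projection inequality gives $\mathbb E\|\Pi_CZ-\Pi_{C'}Z\|^2\le\delta(C)-\delta(C')$.

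**(F2)** Let $C$ be polyhedral, and let $D$ be the dimension of the smallest face containing $\Pi_CZ$. Given $D$, the variable $\|\Pi_CZ\|^2$ is $\chi^2_D$ [1, 18].

**(F3)** A 1-Lipschitz function of $Z$ has variance at most one. It deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$.

**(F4)** Let $\hat\theta$ be the projection of $Y$ onto a closed convex set $K$ with tangent cones $T_K(\theta)$. Then $nR(\hat\theta,\theta^*)\le\|\theta-\theta^*\|^2+\sigma^2\delta(T_K(\theta))$ for every $\theta\in K$ [2]. If $\theta^*\in K$, then $nR/\sigma^2\to\delta(T_K(\theta^*))$ as $\sigma\downarrow0$ [17].

**(F5)** By [9, Lemma C.3],
$$T(\theta)=\Big\{\alpha:\sum_{j\notin\{j_1,\dots,j_k\}}|\Delta_j\alpha|+\sum_is_i\Delta_{j_i}\alpha\le0\Big\}.$$
By [9, Proposition D.8], hinge vectors have positive inner products after the linear sequences are projected out.

## Appendix B. Proofs of the Main Results

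For integers $t\ge1$, let $h_t=((t-i)_+)_{i\ge0}$. Let $\mathcal H[a,b]$ be the cone generated by the $h_t$ with $a\le t\le b$. Each $\alpha\in\mathcal H[a,b]$ is nonincreasing and satisfies $\alpha_i\ge\alpha_0(1-i/a)_+$. Hence
$$\alpha_0^2\le3\|\alpha\|^2/a.\tag{5}$$
The next two lemmas are proved in Appendix C.

**Lemma B.1.** *For every $\varepsilon>0$ and all $1\le a\le b$,*
$$|\delta(\mathcal H[a,b])-\kappa\log(b/a)|\le\varepsilon\log(b/a)+C_\varepsilon.$$

A *cell* is a copy of $\mathbb R^N$ with coordinates $0,\dots,N-1$. Its *type* $\tau\in\{0,1,2\}$ specifies a set $\mathcal F_\tau$ of interior indices: none for $\tau=0$, those up to $N/2$ for $\tau=1$, and all of them for $\tau=2$. Define
$$b_\tau(\alpha)=\sum_{t\in\mathcal F_\tau}(\Delta_t\alpha)_-+\sum_{t\notin\mathcal F_\tau}|\Delta_t\alpha|,\qquad\mathcal C_\tau=\{b_\tau=0\},$$
where the sums run over $1\le t\le N-2$. In particular $\mathcal C_2=\mathcal K_N$.

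**Lemma B.2.** *(i) $\delta(\mathcal C_\tau)=(\tau\kappa+o(1))\log N$.*

*(ii) Fix $\varepsilon>0$ and let $\lambda=\varepsilon M^{3/2}\sqrt{\log M}$. For all large $M$ and all $N\le M$,*
$$\mathbb E\sup_\alpha\{2\langle Z,\alpha\rangle-\|\alpha\|^2-2\lambda b_\tau(\alpha)\}\le\tau\kappa\log N+\varepsilon\log M.$$
*If $\tau=1$, $1\le a\le N^{3/4}$, and $\alpha$ is required to have no knots before $a$, then $\log N$ may be replaced by $\log(N/a)$.*

### B.1. Proofs of Theorem 2.1 and Corollary 2.2

The first assertion is Lemma B.2(i). For linear $\theta^*$ we have $\hat\theta_{\rm cvx}-\theta^*=\sigma\Pi_{\mathcal K_n}Z$. This gives the risk and, by (F3), the convergence of the loss. The face dimension is $D=2+k(\hat\theta_{\rm cvx})$, and (F2) gives $\mathbb E(\|\Pi_{\mathcal K_n}Z\|^2-D)^2=2\delta(\mathcal K_n)$. The assertion about knots follows.

If $\theta\in\mathcal K_n$, each element of its tangent cone is convex on every block $(j_i,j_{i+1}]$. So that cone has statistical dimension at most $\sum_i\delta(\mathcal K_{n_i})$. Now apply Theorem 2.1, concavity of the logarithm and (F4). Taking $\theta^*=0$ shows that $2\kappa$ cannot be reduced. ∎

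### B.2. Proofs of Theorem 2.3 and Corollary 2.4

**Step I: lower bound.** On each side of each knot $j_i$, place a copy of $s_i\mathcal H[R,n'/2]$ with origin at $j_i$, extended by zero. Here $R$ is a large constant and $n'$ is the length of the adjacent block. Omit the copy if $n'<2R$.

The second differences of an element of this copy sum to zero, and those away from $j_i$ are zero or have sign $s_i$. By (F5), the element lies in $T(\theta)$.

Let $\alpha$ be the sum of the projections $\alpha^{(l)}$ of $Z$ onto these cones. Supports overlap only at a shared origin, so (5) gives
$$\langle Z,\alpha\rangle=\sum_l\|\alpha^{(l)}\|^2,\qquad\|\alpha\|^2\le(1+3/R)\sum_l\|\alpha^{(l)}\|^2.$$
For large $R$, (4) and Lemma B.1 yield $\delta(T(\theta))\ge(\kappa-\varepsilon)\Lambda(\theta)-C_\varepsilon k$.

**Step II: a constraint on the tangent cone.** Let $m=\lfloor cn/(10(k+1))\rfloor$ and $M=10m$. By (3), knots of opposite signs are at least $M$ apart, and every knot is at least $M-1$ from the endpoints.

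Take the signed indicator of the $m$-neighborhood of the knots, and convolve it with a smooth probability kernel supported in $[-m,m]$. The resulting sequence $u$ has these properties:

- $u_{j_i}=s_i$;
- $0\le s_iu_j\le1$ within distance $2m$ of $j_i$;
- $u_j=0$ at distance more than $2m$ from all knots;
- $\|\Delta u\|^2\le Cn/m^4$.

Define $b(\alpha)$ as a sum over non-knots $j$. The summand is $(s_i\Delta_j\alpha)_-$ if $|j-j_i|\le2m$ for some $i$, and $|\Delta_j\alpha|$ otherwise. For $\alpha\in T(\theta)$, (F5) and summation by parts give
$$b(\alpha)\le\sum_{\text{non-knots}}\big(|\Delta_j\alpha|-u_j\Delta_j\alpha\big)\le-\sum_ju_j\Delta_j\alpha\le\|\Delta u\|\,\|\alpha\|.$$
With $\lambda$ as in Lemma B.2, it follows that
$$2\langle Z,\alpha\rangle-\|\alpha\|^2\le2\langle Z,\alpha\rangle-(1-\varepsilon)\|\alpha\|^2-2\lambda b(\alpha)+C\varepsilon\frac nm\log M.\tag{6}$$

**Step III: division into cells.** A block $(j_i,j_{i+1}]$ of length less than $M$ has equal signs at its ends. Make it one cell of type 2. From every other block, cut a cell of length $5m$ and type 1 at each end that is a knot, with its origin at that end. Divide the remainder into as few type 0 cells of length at most $M$ as possible.

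There are $O(n/m)=O_c(k)$ cells, and $\sum\tau\log N\le\Lambda(\theta)$. After a change of sign within each cell, $b(\alpha)$ dominates the sum of the cell penalties $b_\tau$. Maximize (6) separately on the cells. By homogeneity and Lemma B.2,
$$\delta(T(\theta))\le\frac{\kappa\Lambda(\theta)+C_c\,\varepsilon k\log M}{1-\varepsilon}.$$
Since $\varepsilon$ is arbitrary, Theorem 2.3 follows.

The upper bound in Corollary 2.4 now follows from (F4). For the lower bound, take nearly equal lengths and let the amplitude of $\theta^*$ tend to infinity, which is equivalent to $\sigma\downarrow0$. ∎

### B.3. Proof of Theorem 2.5

We may take $\sigma=1$. For large $n$, each change of slope produces one knot or two adjacent knots of the same sign. At least one of these has $|\Delta_j\theta^*|\ge c'/n$. Also $\sum_j|\Delta_j\theta^*|\le C/n$, and (3) holds with a fixed $c$. Put $a=n^{2/3}$ and
$$\mathcal V(s)=\sup_{\alpha\in K(V^*)-\theta^*}\{2s\langle Z,\alpha\rangle-\|\alpha\|^2\}.$$
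We first prove that
$$\mathbb E\mathcal V(1)=(2q\kappa/3+o(1))\log n.\tag{7}$$

**Step I: upper bound.** A feasible $\alpha$ lies in $T(\theta^*)$ and satisfies $\sum_j|\Delta_j\alpha|\le C/n$. Use (6) and the cells above, with $c$ small. There are $2q$ cells of type 1, each of length comparable to $n$. All cells of type 2 have length one.

In a type 1 cell, subtract $\alpha'=\sum_{t<a}(\Delta_t\alpha)h_t$ from $\alpha$. This removes the knots before $a$ and does not increase $b_1$. We have
$$\|\alpha'\|\le Ca^{3/2}/n=C,\qquad\mathbb E\sup|\langle Z,\alpha'\rangle|\le\frac Cn\,\mathbb E\max_{t<a}|\langle Z,h_t\rangle|\le C,$$
the last bound by Doob's inequality. The removal therefore costs $C_\varepsilon$ in expectation, once $1-\varepsilon$ in (6) is replaced by $1-2\varepsilon$. Since $\log(N/a)=\frac13\log n+O(1)$, Lemma B.2(ii) gives the upper bound in (7).

**Step II: lower bound.** At each change of slope, choose a knot $j$ with $|\Delta_j\theta^*|\ge c'/n$. On both sides of it, project $Z$ onto a signed copy of $\mathcal H[an^\varepsilon,c''n]$, where $c''$ is small.

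Extend each projection $\alpha^{(l)}$ to the opposite side of $j$ by the ramp $\alpha^{(l)}_0(1-i/a)_+$, where $i\ge1$ is the distance from $j$. By (5), the ramp has norm at most $Cn^{-\varepsilon/2}\|\alpha^{(l)}\|$. The second differences of the extended vector sum to zero, and away from $j$ they are zero or have the sign of the knot. At $j$, the magnitude is at most
$$2|\alpha_0^{(l)}|/a\le Cn^{-1-\varepsilon/2}\|\alpha^{(l)}\|.$$

Hence, for large $n$, the sum of the $2q$ extended vectors is feasible whenever all $\|\alpha^{(l)}\|\le n^{\varepsilon/4}$. Otherwise use $\alpha=0$; by (F3), this changes the expectation by $o(1)$. Lemma B.1 gives $\mathbb E\mathcal V(1)\ge(2q\kappa(\frac13-\varepsilon)+o(1))\log n$. This proves (7).

**Step III: passage to the risk.** Applying (7) to $f^*/s$ gives $\mathbb E\mathcal V(s)=(2q\kappa s^2/3+o(1))\log n$ for every $s>0$. The maximizer at $s=1$ is $\hat\alpha=\hat\theta_{V^*}-\theta^*$, and
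$$\frac{\mathcal V(1)-\mathcal V(1-h)}h\le2\langle Z,\hat\alpha\rangle\le\frac{\mathcal V(1+h)-\mathcal V(1)}h.$$
Letting $n\to\infty$ and then $h\downarrow0$ shows that $\mathbb E\langle Z,\hat\alpha\rangle\sim(2q\kappa/3)\log n$. Finally, $\|\hat\alpha\|^2=2\langle Z,\hat\alpha\rangle-\mathcal V(1)$. ∎

## Appendix C. Proofs of Key Technical Results

Let $B$ be standard Brownian motion, and set
$$U(t)=\int_0^tB(x)\,dx=\int_0^\infty(t-x)_+\,dB(x).$$
Let $\Sigma(s,t)$ be the covariance of $U$. Define
$$d(L)=\mathbb E\sup_\mu\frac{(\int U\,d\mu)_+^2}{\iint\Sigma\,d\mu\,d\mu},\tag{8}$$
where $\mu$ ranges over probability measures on $[e^{-L},1]$.

The denominator is bounded below and $U$ is continuous. So $d(L)$ is finite. It is the limit of the statistical dimensions of the cones generated by $(t-\cdot)_+$ in $L^2(0,1)$, as $t$ ranges over increasingly fine grids in $[e^{-L},1]$. By scaling and (F1), $d$ is nondecreasing and subadditive. Hence $d(L)/L$ converges as $L\to\infty$.

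**Theorem C.1.** $\lim_{L\to\infty}d(L)/L=\kappa$.

We deduce the two lemmas before proving this theorem.

### C.1. Proof of Lemma B.1

For fixed $L$, we have $\delta(\mathcal H[x,xe^L])\to d(L)$ as $x\to\infty$. Indeed, realize $Z$ through rescaled increments of $B$. The rescaled variables $\langle Z,h_t\rangle$ are then Riemann sums converging uniformly to $U$, and the Gram kernels converge uniformly to $\Sigma$. Dominated convergence applies in (8).

Cover $[a,b]$ by such blocks, apart from a bounded number of small indices. The upper bound follows from (F1) and Theorem C.1.

For the lower bound, use blocks $[x_i,x_ie^L]\subset[a,b]$ with $x_{i+1}=Rx_ie^L$. If $\alpha$ and $\alpha'$ come from blocks $l\ge1$ steps apart, (5) gives
$$\langle\alpha,\alpha'\rangle\le\sqrt3R^{-l/2}\|\alpha\|\|\alpha'\|.$$
Inserting the sum of the block projections into (4), we obtain
$$\delta(\mathcal H[a,b])\ge(1-CR^{-1/2})\sum_i\delta(\mathcal H[x_i,x_ie^L]).$$
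Choose first $R$ and then $L$ large. ∎

### C.2. Proof of Lemma B.2

Every vector in a cell is a linear sequence plus $\sum_t(\Delta_t\alpha)h_t$. Let $P$ be the projection onto linear sequences, and put $\eta=(\log N)^{-1/4}$. Let $\mathcal C$ be $\mathcal C_\tau$, with the knots before $a$ excluded when that restriction applies. Otherwise set $a=1$.

The cone $\mathcal C$ contains an orthogonal sum $\mathcal C'$ of $\tau$ copies of $\mathcal H[a,\eta N]$, placed at the ends of the cell. By Lemma B.1,
$$\delta(\mathcal C')=\tau\kappa\log(N/a)+o(\log N).$$

To bound $\delta(\mathcal C)=2+\delta((I-P)\mathcal C)$ from above, use (F1) and (F5) to separate the end knots from the middle knots.

An element of an end cone satisfies $\|P\alpha\|\le C\sqrt\eta\,\|\alpha\|$. Applying $I-P$ therefore changes the statistical dimension of that cone by $o(\log N)$.

For the middle knots, let $g$ be a convex combination of the vectors $(I-P)h_t$. Test $\Delta g$ against a cutoff $u$ that equals one on the middle range, vanishes near the ends and has $\|\Delta u\|\le C(\eta N)^{-3/2}$. This gives $\|g\|\ge c(\eta N)^{3/2}$. Since $\mathbb E\max_t\langle Z,(I-P)h_t\rangle^2\le CN^3$, the middle contributes $O(\eta^{-3})=o(\log N)$.

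Thus $\delta(\mathcal C)-\delta(\mathcal C')=o(\log N)$, which proves (i).

By (F1), $\mathbb E\|\Pi_{\mathcal C}Z-\Pi_{\mathcal C'}Z\|^2=o(\log N)$. The second projection has at most $2\eta N$ nonzero entries, so $\mathbb E\|\Pi_{\mathcal C}Z\|_1^2=o(N\log N)$. Therefore the residual $\rho=Z-\Pi_{\mathcal C}Z$ satisfies
$$\mathbb E\max_t\langle\rho,h_t\rangle^2=o(N^3\log N).$$
It follows that $\max_t|\langle\rho,h_t\rangle|\le\lambda$ with probability tending to one, uniformly in $N\le M$.

On that event $\langle\rho,\alpha\rangle\le\lambda b_\tau(\alpha)$ for every admissible $\alpha$, because $\rho$ is polar to $\mathcal C$. The supremum in (ii) is then at most $\|\Pi_{\mathcal C}Z\|^2$. By convex duality, this supremum is the squared distance from $Z$ to a closed convex set, so its square root is 1-Lipschitz. By (F3), its expectation is at most $(\sqrt{\delta(\mathcal C)}+C)^2$. This proves (ii). ∎

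### C.3. Proof of Theorem C.1

We use two propositions, proved in Appendix D.

Fix $a\in(0,1)$ and a sequence of grids in $[a,1]$ with mesh tending to zero. Project white noise onto the hinge cone of the $N$th grid, and let $D_N$ be the number of positive coefficients. Write $\Sigma_t=(\Sigma(t_i,t_j))_{i,j}$.

**Proposition C.2.** *There are a constant $\nu_*>0$ and a positive continuous function $g$ on $(1,\infty)$ such that, for every $a$ and $k\ge1$,*
$$\liminf_N\mathbb P(D_N=k)\ge\nu_*\int_{a<t_1<\dots<t_k<1}a^{-9/4}g(t_1/a)\prod_{i<k}\frac{(t_{i+1}-t_i)^{-5/2}}{\sqrt{2\pi}}\;\Psi(t)\,dt,\tag{9}$$
*where $\Psi(t)=\det\Sigma_t\int_{\mathbb R_+^k}e^{-\beta^\top\Sigma_t\beta/2}\,d\beta$.*

Define
$$\mathsf M(\ell)=\begin{pmatrix}\ell/3&\ell^2/12\\1&\ell/3\end{pmatrix},$$
$$\mathcal Q(u,p';v,p)=\sqrt{\frac3\pi}\;\frac{e^{-p(v^3-u^3)}}{p^{3/2}(v-u)^{1/2}}\;\mathsf M\big(p(v-u)\big)\,1\{u<v,\ p<p'\}.$$
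Put $d_1=1/2$ and $d_2=5/2$.

**Proposition C.3.** *There is a positive continuous row vector $H(v,p)$, bounded on $\{p=1\}$, such that*
$$H_\iota(v,p)=p^{d_\iota/3}H_\iota(vp^{1/3},1),\qquad H(u,p')=\iint H(v,p)\,\mathcal Q(u,p';v,p)\,dv\,dp.\tag{10}$$
*Let $(v_i,p_i,\iota_i)$ be the Markov chain that moves from $(u,p',\iota')$ to $(v,p,\iota)$ with density $H_\iota(v,p)\mathcal Q_{\iota\iota'}/H_{\iota'}(u,p')$. Put $r_i=v_ip_i^{1/3}$.*

*Then $(r_i,\iota_i)$ has an invariant probability law with a positive continuous density and with $\mathbb Er_i<\infty$. Under this law, $(r_i,\iota_i,p_i/p_{i+1})$ is ergodic and*
$$\mathbb E\log(p_1/p_2)=\frac3{2\kappa}.$$

**Step I: rewriting (9).** Traverse the function $\sum_i\beta_i(t_i-x)_+$ from $t_k$ toward $0$. Let $\ell_1,\dots,\ell_k=t_1$ be the lengths of its pieces, and let $0=v_0<v_1<\dots<v_k$ be its successive values. Then $d\beta=\prod_i\ell_i^{-1}\,dv$ and
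$$\beta^\top\Sigma_t\beta=\sum_i\frac{\ell_i}3(v_{i-1}^2+v_{i-1}v_i+v_i^2)=:v^\top Gv.$$
Hence $\det\Sigma_t=\det G\prod_i\ell_i^2$. The recursion for tridiagonal determinants gives
$$\det G=[\mathsf M(\ell_k)\cdots\mathsf M(\ell_1)]_{11}.$$

Substitute $\ell_i=6p_i(v_i-v_{i-1})$. The condition $\beta>0$ becomes $\infty=p_0>p_1>\dots>p_k$. Since $\det G$ is homogeneous of degree $k$ in the lengths, the right side of (9) equals
$$\nu_*\sqrt{2\pi}\int\ell_k^{5/2}a^{-9/4}g(\ell_k/a)\,[\mathcal Q_k\cdots\mathcal Q_1]_{11}\,dv\,dp.\tag{11}$$
Here $\mathcal Q_i=\mathcal Q(v_{i-1},p_{i-1};v_i,p_i)$, and the integral is over $\{\ell_k>a,\ \sum_i\ell_i<1\}$.

**Step II: typical paths.** Start the chain with $(r_1,\iota_1)$ stationary and, independently, $p_1$ uniform on $[p_*,2p_*]$. The positive variables $\xi_i=\ell_ip_i^{-2/3}$, $i\ge2$, are stationary.

By the ergodic theorem, $k^{-1}\log p_k\to-3/(2\kappa)$. Since $\ell_i\le6p_i^{2/3}r_i$, the sum $\sum_i\ell_i$ is almost surely finite. It scales as $p_*^{2/3}$.

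Choose $p_*$ and $\eta$ small, and let $\varepsilon_k\to0$ slowly. Then, for large $k$, the following event has probability bounded away from zero:
$$r_1,\xi_k\in[\eta,1/\eta],\qquad\iota_k=1,\qquad\sum_i\ell_i<1,\qquad|\log\ell_k+k/\kappa|\le\varepsilon_kk.$$
By the pigeonhole principle, there is a power of two $a_k$ for which this event and $\ell_k\in[2a_k,4a_k]$ occur together with probability at least $c/k$. Necessarily
$$L_k:=\log(1/a_k)=k/\kappa+o(k).$$

Take $a=a_k$ in (11) and restrict to these paths. The factor preceding the matrix product is at least $c\ell_k^{1/4}\ge c'p_k^{1/6}\ge c''H_1(v_k,p_k)$. The first state lies in a fixed compact set, on which $H_{\iota_1}(\mathcal Q_1)_{\iota_11}$ dominates a constant multiple of the initial density. The factors $H$ in the transition densities telescope. We conclude that
$$\liminf_N\mathbb P(D_N=k)\ge c/k.$$

**Step III: concentration.** By (F2), for large $N$ the norm of the projection lies within $3$ of $\sqrt k$ with probability at least $c'/k$. By (F3), the square root of the statistical dimension is therefore within $C\sqrt{\log k}$ of $\sqrt k$. Letting $N\to\infty$ gives $d(L_k)=k+o(k)$. Since $d(L)/L$ converges, its limit is $\kappa$. ∎

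## Appendix D. Additional Technical Results and Proofs

### D.1. Splitting at a minimum

Write $\mathbf U=(U,U')$, and let $\mathbb P_z$ be its law when started from $z=(x,b)$. Put $z^*=(x,-b)$ and $z-m=(x-m,b)$.

An event is null if it meets each line $\{U+c\chi:c\in\mathbb R\}$ at most once, where $\chi$ is a fixed nonzero smooth function vanishing near $0$. Apply this with $\chi$ locally constant on disjoint rational intervals. It follows that the minimizer of $U$ on a fixed interval is almost surely unique. It also follows that almost surely no supporting line touches the graph at three points: take $\chi=1$ near the middle point and $\chi=0$ near the other two.

We use the last-exit theorem [14]; see also [15]. Suppose a continuous strong Markov process with finite lifetime is conditioned to visit a given point. Then its path after the last visit is independent of its earlier path, and has a law that does not depend on the starting state.

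**Lemma D.1.** *There is a bounded integrable function $\nu_1\ge0$ on $\mathbb R^2$, with integral $\nu_*>0$, that has the following property. Put $\nu_t(x,b)=t^{-9/4}\nu_1(t^{-3/2}x,t^{-1/2}b)$. If $\rho$ minimizes $U$ on $[0,T]$, then for almost every $z$ and for $0<t<T$,*
$$\mathbb P_z\big(\rho\in dt,\ U(\rho)\in dm,\ \mathbf U(T)\in dz'\big)=\nu_t(z^*-m)\,\nu_{T-t}(z'-m)\,dt\,dm\,dz'.\tag{12}$$

*Proof.* On $\{0<\rho<T\}$, define $\omega^\pm(s)=U(\rho\pm s)-U(\rho)$, with their natural lifetimes. Let $\mathfrak M$ be the joint distribution of $(\omega^-,\omega^+)$ under $db\,dT\,\mathbb P_{(0,b)}$. Time reversal shows that $\mathfrak M$ is symmetric in the two paths.

Kill the process $(U(t)-\min_{[0,t]}U,\,U'(t))$ at an independent standard exponential time. The minimum is interior exactly when this process visits $(0,0)$ and its first coordinate stays positive after the last visit. The time of that visit is $\rho$. By the last-exit theorem, and after removing the exponential weight from both lifetimes, $\mathfrak M$ is a product measure. By symmetry, $\mathfrak M=\mathbf n\otimes\mathbf n$. Here $0<\mathbf n(e^{-\zeta})<\infty$, where $\zeta$ denotes lifetime.

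The scaling $\omega\mapsto\lambda^{3/2}\omega(\cdot/\lambda)$ sends $\mathfrak M$ to $\lambda^{-3/2}\mathfrak M$, and hence sends $\mathbf n$ to $\lambda^{-3/4}\mathbf n$. So the lifetime and terminal state have distribution $dt\,\nu_t(dz)$ under $\mathbf n$, with the stated scaling and with total mass $\nu_*t^{-1/4}$ for $\nu_t$.

A minimizer on $[0,T+s]$ that lies before $T$ also minimizes on $[0,T]$. The Markov property thus gives $\nu_{t+s}\le\nu_tP_s$ for almost every $t$, where $P_s$ is the Gaussian transition kernel of $\mathbf U$. Hence $\nu_1$ has a bounded density. Translation invariance gives (12) for almost every $T$, and scaling extends it to all $T$. ∎

Define $w(s,t;m)=\int\nu_s(z)\nu_t(z^*+m)\,dz$. This function is continuous because $\nu_1\in L^2$.

**Lemma D.2.** $w(s,t;0)=(2\pi)^{-1/2}(s+t)^{-5/2}$.

*Proof.* We count the linear pieces of a convex minorant in two ways. The first count follows Bertoin [3].

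**First count.** Start from $(0,0)$, and let $T$ be standard exponential. For $x\ge0$, let $\rho(x)$ be the last minimizer of $U(t)-xt$ on $[0,T]$. Kill the process $\rho$ when it reaches $T$.

Almost surely $\rho(0)>0$. The increments of $\rho$ after $x$ depend only on the tilted path after its minimum, and its earlier values depend only on the path before. By the splitting in Lemma D.1, $\rho$ is a killed subordinator with a random initial value.

The function $U(t)-xt$ decreases until $B$ first reaches $x$. The strong Markov property at that time gives
$$\mathbb E[e^{-\lambda\rho(x)};\rho(x)<T]=e^{-x\sqrt{2(1+\lambda)}}\;\mathbb E[e^{-\lambda\rho(0)};\rho(0)<T].$$
So the Lévy density of $\rho$ is $(2\pi)^{-1/2}\ell^{-3/2}e^{-\ell}$.

By (12), the occupation density of $\rho$ is $C_0e^{-t}\nu_t^+$. Here $C_0=\mathbf n(e^{-\zeta})$, and $\nu_t^+$ is the mass of $\nu_t$ on positive velocities. This mass is positive by scaling, since the occupation measure is nonzero. By the compensation formula, jumps from $t_1$ to $t_2=t_1+\ell<T$ have intensity
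$$C_0\,\nu_{t_1}^+\,e^{-t_2}\,(2\pi)^{-1/2}\ell^{-3/2}.\tag{13}$$

**Second count.** Fix $s>0$ and work on $\{T>s\}$. Let $m_1(x)$ and $m_2(x)$ be the minima of $U(t)-xt$ on $[0,s]$ and $[s,T]$, with last minimizers $t_1(x)$ and $t_2(x)$. Then $(m_1-m_2)'=t_2-t_1$ almost everywhere.

For continuous $f$ with compact support in $(0,s)\times(s,\infty)$, consider
$$\frac1\eta\int_0^\infty(t_2-t_1)\,f(t_1,t_2)\,1\{t_2<T,\ 0<m_1-m_2<\eta\}\,dx.$$
This is bounded by $\|f\|_\infty$. The functions $t_i(x)$ are nondecreasing and right-continuous, and no supporting line has three contacts. Hence, as $\eta\downarrow0$, the integral converges to the value of $f$ at the jump of $\rho$ across $s$, or to zero if there is no such jump before killing.

Now take expectations, using (12) on both intervals and the continuity of $w$. The intensity (13) must equal
$$C_0\,\nu_{t_1}^+\,e^{-t_2}\,\ell\,w(s-t_1,t_2-s;0).$$
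Comparing the two expressions proves the lemma. ∎

### D.2. Proof of Proposition C.2

The projection has knots $t=(t_1,\dots,t_k)$ and coefficients $\beta>0$ exactly when $U-\sum_i\beta_i\Sigma(t_i,\cdot)$ is nonpositive on the grid and zero at the knots. Let $\phi_t$ be the density of $U_t=(U(t_i))_i$. Gaussian conditioning, the substitution $U_t=\Sigma_t\beta$ and symmetry give
$$\mathbb P(D_N=k)=\sum_t\Psi(t)\,\phi_t(0)\,\mathbb P(U\ge0\text{ on the grid}\mid U_t=0).\tag{14}$$

By a partition of unity, it suffices to bound this sum with $\Psi$ replaced by a continuous $f\ge0$ compactly supported in $I_1\times\dots\times I_k$. Here the $I_i$ are open intervals with disjoint closures in $(a,1)$.

Divide $[a,1]$ into intervals $J_i=[s_{i-1},s_i]$ whose interiors contain $\bar I_i$. Choose smooth functions $0\le\chi_i\le1$, supported inside $J_i$ and equal to one on $\bar I_i$. We can write $U=U^\circ+\sum_iG_i\chi_i$, where $(G_i)$ is independent of $U^\circ$ and has a Gaussian density $\phi$.

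Let $M_i$ and $\rho_i$ be the minimum and minimizer of $U^\circ$ on $\bar I_i$. For $m\in\mathbb R^k$, define
$$\mathcal E_m=\{U^\circ+(m_i-M_i)\chi_i>m_i\text{ on }J_i\setminus I_i\text{ for all }i\},$$
$$Q(m)=\mathbb E\big[\phi(m-M)f(\rho)1_{\mathcal E_m}\big].$$

For $t$ in the box, the weight multiplying $\Psi(t)$ in (14) equals
$$\mathbb E\Big[\phi(-U^\circ_t)\,1\Big\{U^\circ-\sum_iU^\circ(t_i)\chi_i\ge0\text{ on the grid}\Big\}\Big].$$
Inside the expectation, keep only the term in which $t$ consists of the grid minimizers. By Fatou's lemma, the lower limit of the sum is at least $Q(0)$.

On the other hand, $Q$ is a density of $(\min_{J_i}U)_i$, weighted by $f$ of the minimizers. By (12) and the Markov property, it agrees almost everywhere with the continuous function
$$\bar Q(m)=\int f(t)\,g_a(t_1;m_1)\prod_{i<k}w(s_i-t_i,\,t_{i+1}-s_i;\,m_i-m_{i+1})\;\nu_*(1-t_k)^{-1/4}\,dt,$$
where $g_a(t;m)=\mathbb E\,\nu_{t-a}(\mathbf U(a)^*-m)$.

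If all $m_i>0$, then $\mathcal E_m\subset\mathcal E_0$. Let $m\to0$ through points of the positive orthant at which $Q=\bar Q$. This gives $Q(0)\ge\bar Q(0)$.

By scaling, $g_a(t;0)=a^{-9/4}g(t/a)$. The function $g$ is continuous, and it is positive because $\mathbf U(a)$ has a positive density. Lemma D.2 and $(1-t_k)^{-1/4}\ge1$ now yield (9). ∎

### D.3. Proof of Proposition C.3

Put $y=p^{1/2}v^{3/2}$. For column vectors $f(v,p)$, define
$$\mathcal Sf(v,p)=\sqrt{\frac3{\pi p}}\int_0^v(v-u)^{-1/2}\,\mathsf M\big(p(v-u)\big)f(u,p)\,du,\qquad\mathcal L=2(y^2-p\partial_p-\mathcal S).$$
Let $I^s$ denote fractional integration in $v$, so that
$$I^s\frac{v^m}{\Gamma(m+1)}=\frac{v^{m+s}}{\Gamma(m+s+1)}.\tag{15}$$
Then
$$\mathcal S=\sqrt{\frac3p}\begin{pmatrix}\frac p6I^{3/2}&\frac{p^2}{16}I^{5/2}\\ I^{1/2}&\frac p6I^{3/2}\end{pmatrix}.$$

**Step I: an explicit eigenfunction.** Let $\Xi=2\sqrt{G_1G_2}$, where $G_1\sim\mathrm{Gamma}(\frac23)$ and $G_2\sim\mathrm{Beta}(\frac13,\frac16)$ are independent. Define the positive vector
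$$W(v,p)=\Big(\tfrac16v^{-1/2}\,\mathbb Ee^{-y\Xi},\ \ p^{-1/2}\,\mathbb E[\Xi e^{-y\Xi}]\Big)^\top.$$
With $a_j=(-1)^j\mathbb E\Xi^j/j!$, we have $W=\sum_{j\ge0}(\mathsf A_j+\mathsf B_j)$, where
$$\mathsf A_j=\big(\tfrac16a_jv^{-1/2}y^j,\ 0\big)^\top,\qquad\mathsf B_j=\big(0,\ -ja_jp^{-1/2}y^{j-1}\big)^\top.$$
The duplication and triplication formulas give
$$\mathbb E\Xi^j\ \propto\ \frac{2^j\,\Gamma(\frac j2+\frac13)\Gamma(\frac j2+\frac23)}{\Gamma(\frac j2+\frac12)}\ \propto\ \Big(\frac{\sqrt{27}}2\Big)^j\frac{\Gamma(j+\frac13)\Gamma(j+\frac23)}{\Gamma(\frac{3j+1}2)}.$$

Set $\omega_j=9j^2/(9j^2-1)$. These moment formulas and (15) give
$$\begin{aligned}
2y^2\mathsf A_j&=\omega_{j+1}(j+2)\mathsf A_{j+2},&2p\partial_p\mathsf A_j&=j\mathsf A_j,\\
2y^2\mathsf B_j&=\omega_{j+1}\,j\,\mathsf B_{j+2},&2p\partial_p\mathsf B_j&=(j-2)\mathsf B_j,
\end{aligned}\tag{16}$$
and
$$\begin{aligned}
2\mathcal S\mathsf A_j&=-\frac{2(j+1)}{(3j+1)(3j+2)}\mathsf A_{j+1}+\frac1{3j+1}\mathsf B_{j+1},\\
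2\mathcal S\mathsf B_j&=\frac{9j(j+1)}{(9j^2-1)(3j+2)}\mathsf A_{j+1}-\frac{2j}{9j^2-1}\mathsf B_{j+1}.
\end{aligned}\tag{17}$$
Put $\mathsf C_j=j\mathsf A_j+(j-2)\mathsf B_j$ and $\mathsf E_j=\mathsf C_j+\omega_j\mathsf C_{j+1}$. Then $\mathsf E_0=0$, and
$$2\mathcal S(\mathsf A_j+\mathsf B_j)=\frac{\mathsf C_{j+1}}{9j^2-1},\qquad\mathcal L(\mathsf A_j+\mathsf B_j)=\mathsf E_{j+1}-\mathsf E_j.\tag{18}$$

The power series in $y$ are entire, so summing (18) gives $\mathcal LW=0$. Consequently
$$\varphi:=-\partial_p(e^{-y^2}W)=p^{-1}e^{-y^2}\mathcal SW$$
is positive and satisfies
$$\int_p^\infty\varphi(v,p')\,dp'=e^{-y^2}W(v,p),\qquad\varphi(v,p)=\iint\mathcal Q(u,p';v,p)\,\varphi(u,p')\,du\,dp'.\tag{19}$$

**Step II: the adjoint eigenfunction.** A row vector with the homogeneity in (10) is determined by its values $H(v)$ at $p=1$. Work in the Banach space of those $H$ for which $(1+v)^{d_\iota}H_\iota(v)$ is continuous on $[0,\infty]$, with the corresponding supremum norm. The operator on the right of (10) is
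$$(\mathcal TH)_\iota(u)=3u^{-d_\iota}\int_0^ur^{d_\iota-1}\widehat H_\iota(r)\,dr,$$
where
$$\widehat H(u)=\sqrt{\frac3\pi}\int_0^\infty x^{-1/2}e^{u^3-(u+x)^3}H(u+x)\mathsf M(x)\,dx.$$

Since $(u+x)^3-u^3\ge3u^2x+x^3$, we have
$$|\widehat H_\iota(u)|\le C\|H\|(1+u)^{-d_\iota-3}.$$
For $\|H\|\le1$, the functions $\widehat H$ are also equicontinuous on compact sets. Hence $\mathcal T$ is compact. It maps every nonzero nonnegative $H$ into the interior of the positive cone.

By the Krein–Rutman theorem [12], an operator with these two properties has an eigenvector $H$ in that interior, with an eigenvalue $\lambda>0$. The tail bound also gives
$$H_\iota(v)=v^{-d_\iota}\big(\text{const}+O(v^{-3})\big).\tag{20}$$

Let $f$ scale like $W$ under $(v,p)\mapsto(tv,t^{-3}p)$. Assume that $f(\cdot,1)$ and its $p$-derivative are integrable near zero and grow at most polynomially. Then
$$\langle f\rangle:=\int_0^\infty e^{-pv^3}H(v,p)f(v,p)\,dv$$
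does not depend on $p$. Differentiate at $p=1$, where $\lambda\,\partial_pH=\widehat H$. Fubini's theorem gives
$$\lambda\langle(y^2-p\partial_p)f\rangle=\langle\mathcal Sf\rangle.$$
Taking $f=W$ shows that $\lambda=1$. This proves (10), and it gives, for all such $f$,
$$\langle\mathcal Lf\rangle=0.\tag{21}$$

**Step III: the drift as a ratio.** By (10) and (19), the measure $H_\iota\varphi_\iota\,dv\,dp$ is invariant for the chain. In the variables $(r,\iota,p)$ it equals $\langle\mathcal SW\rangle\,\mu(dr,\iota)\,dp/p$, where $\mu$ is a probability law. The density of $\mu$ is positive and continuous, with tails bounded by a polynomial times $e^{-r^3}$. The chain $(r_i,\iota_i)$ has everywhere positive transition densities, which gives ergodicity.

Under the invariant measure, the set $\{p_1>1>p_2\}$ has mass $\langle\mathcal SW\rangle\,\mathbb E\log(p_1/p_2)$. By (10) and (19), this mass is also $\langle W\rangle$. Thus
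$$\mathbb E\log(p_1/p_2)=\langle W\rangle/\langle\mathcal SW\rangle.\tag{22}$$

**Step IV: the denominator.** Write $F(-x)=\sum_{j\ge0}\gamma_jx^j$, so that
$$\gamma_0=1,\qquad9(j+1)^2\gamma_{j+1}=-(9j^2-1)\gamma_j.$$
For a rational function $g$ with no poles at nonnegative integers, let $[g]$ be the Abel sum of $\sum_j\gamma_jg(j)$. It exists because the terms are $(-1)^j$ times an asymptotic series in powers of $j$. Put
$$m_0=[1]=F(-1),\qquad m_1=[j]=-F'(-1).$$
The recursion implies $[9j^2g(j)]=-[(9j^2-1)g(j+1)]$. Taking $g=1$, $g=1/(3j-2)$ and $g=1/(3j-4)$ yields
$$[j^2]=\frac{m_0}{18},\qquad\Big[\frac{j^2}{3j-2}\Big]=\frac{m_0}9-\frac{m_1}3,\qquad\Big[\frac{j^2}{3j-4}\Big]=-\frac{m_0}9-\frac{m_1}3,\tag{23}$$
and therefore
$$\Big[\frac j{3j-2}\Big]=\frac{m_0}6-m_1,\qquad\Big[\frac j{3j-4}\Big]=-\frac{m_0}{12}-\frac{m_1}2.\tag{24}$$

Let $x_j=j\langle\mathsf A_j\rangle$ and $c_j=\langle\mathsf C_j\rangle$. By (20) and Stirling's formula, both $j\langle\mathsf A_j\rangle$ and $j\langle\mathsf B_j\rangle$ have the form
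$$(-1)^j\big(\text{const}+O(1/j)\big).\tag{25}$$

Since $c_1<0$, we may normalize $H$ so that $c_1=-1$. By (18) and (21), $\langle\mathsf E_j\rangle=0$, that is, $c_j=-\omega_jc_{j+1}$. Hence
$$c_{j+1}=(9j^2-1)\gamma_j,\qquad\langle\mathcal SW\rangle=\frac12\sum_j\gamma_j=\frac{m_0}2.\tag{26}$$
Termwise integration is justified by (25).

**Step V: the moments.** Put $X_j=(j-1)x_j/(3j-2)$ and $\nabla_j=X_{j+1}-X_j$. The identity $\langle\mathcal L\mathsf A_{j-1}\rangle=0$ reads
$$\omega_jx_{j+1}-x_{j-1}+\frac{2x_j}{(3j-2)(3j-1)}=\frac{\langle\mathsf B_j\rangle}{3j-2}.$$
For $j\ge3$, substitute $\langle\mathsf B_j\rangle=(c_j-x_j)/(j-2)$ to obtain
$$9j(j-2)\nabla_j+(3j-1)(3j-5)\nabla_{j-1}=(3j-1)(3j-4)\gamma_{j-1}.$$
The general solution for $j\ge2$ is
$$\nabla_j=\gamma_j\,\frac{j(3j-1)}{3j-2}\,\big(1+\vartheta(j-1)\big),\tag{27}$$
with $\vartheta$ a constant. This formula also holds at $j=1$, because $X_1=0$ and $X_2=c_2/4=2\gamma_1$.

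By (25), the sequence $X_j$ has Abel limit zero, so $\sum_j\nabla_j$ has Abel sum zero. By (23), (24) and (27), that sum is $m_0/6-\vartheta m_1/3$. Therefore
$$\vartheta=\frac{m_0}{2m_1}=\frac3{2\kappa}.\tag{28}$$

**Step VI: the numerator.** For a monomial $f$ of degree $m$ in $v$, define
$$\tilde f=\big(\log(vp^{1/3})-\psi(m+1)\big)f,$$
where $\psi$ is the digamma function, and extend this operation linearly. Differentiating (15) in $m$ shows that it commutes with $\mathcal S$. For such a monomial, therefore,
$$\mathcal L\tilde f=\widetilde{\mathcal Lf}-\tfrac23f+2\big(\psi(m+4)-\psi(m+1)\big)y^2f.\tag{29}$$

Sum (29) over the terms of $W_J=\sum_{j<J}(\mathsf A_j+\mathsf B_j)$ and apply (21). Two facts let us pass to the limit $J\to\infty$.

- The Taylor remainder of $e^{-y\Xi}$ is bounded by the first omitted term. So $|\langle W-W_J\rangle|=O(1/J)$, by (25).
- By (20) and Stirling's formula, $j\langle\tilde{\mathsf A}_j\rangle$ and $j\langle\tilde{\mathsf B}_j\rangle$ each have the form $(-1)^j(b\log j+b')+O(j^{-1}\log j)$. So $\langle\tilde{\mathsf E}_J\rangle\to0$.

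Using (16) and (26), we obtain
$$\langle W\rangle=27\Big[\frac{j^2}{3j-4}+\frac{j^2}{3j-2}+\frac j3\Big]-162\sum_{j\ge1}\frac{jX_{j+1}}{(3j-4)(3j-1)(3j+2)}.$$
The first term is $-9m_1$, by (23).

In the sum, the coefficient of $X_{j+1}$ is $T_j-T_{j+1}$, where
$$T_j=\frac{3j-2}{9(3j-4)(3j-1)}.$$
Summation by parts and (27) turn the second term into
$$-18\Big[\frac{j(1+\vartheta(j-1))}{3j-4}\Big]=9m_1+\frac32m_0-3\vartheta m_1+\frac{\vartheta m_0}2.$$
By (28), $3\vartheta m_1=\frac32m_0$. Hence $\langle W\rangle=\vartheta m_0/2$. Combining this with (22), (26) and (28) gives
$$\mathbb E\log(p_1/p_2)=\vartheta=\frac3{2\kappa}.\qquad∎$$
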